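# Strong Evolvability from Threshold Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman showed that a concept class is weakly evolvable over all distributions, in Valiant's model, exactly when its members are low-weight thresholds over a small, efficiently generated set of functions [Fel08]. He left open the strong case, in which arbitrary accuracy is required.

We characterize the strong case in the same terms. For every class, the best performance attainable with polynomially many correlational queries is determined by its threshold representations. We then prove that, for polynomial-time evolution with advice, a class is weakly evolvable if and only if it is contained in the XOR of two strongly evolvable classes. One factor can be taken to be nearly constant. Thus every weakly evolvable class is within inverse-polynomial distance of a class that evolves to arbitrary accuracy over every distribution. Finally, we show that conjunctions are distribution-independently evolvable in time $2^{\tilde O(n^{1/3})}$, below the $2^{\Omega(\sqrt n)}$ limit of methods based on uniform approximation.

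## 1 Introduction

Valiant's model treats evolution as a restricted kind of learning [Val09]. An unknown ideal function $f$ belongs to a class $\mathcal C$, inputs come from a distribution $D$, and selection sees only the performance $\mathbf E_D[fh]$ of each candidate $h$. Feldman proved that this is equivalent to learning from *correlational statistical queries* (CSQs) [Fel08]. When $D$ is fixed, it follows that everything learnable from statistical queries is evolvable.

A mechanism that works for every $D$ is harder to obtain, because CSQs do not directly reveal the probability of an event. Positive and negative examples cancel, so a region with most of the probability can look almost empty. Feldman characterized the classes for which a slight advantage is always achievable. He identified *strong* distribution-independent evolvability as the main remaining case, and asked in particular about conjunctions.

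Later work showed that single points are strongly evolvable [Fel09] and that conjunctions are not [Fel11]. Weak evolvability therefore cannot be boosted in general. Non-linear loss functions remove this difficulty [Fel09, Fel11], but they change the model. We keep Valiant's original performance measure.

For that measure, the standard sufficient condition is that every concept be uniformly approximated by a low-weight combination of a few fixed functions. Querying those functions then gives the performance of every concept. Gollakota, Karmalkar and Klivans showed that approximate degree gives lower bounds for *agnostic* CSQ learning [GKK20]. Parameters that count the queries needed to distinguish the possible inputs from a reference input give CSQ lower bounds [Fel11] and characterize general statistical query complexity [Fel12, Fel17]. These parameters range over function-distribution pairs and do not describe what the functions in an evolvable class look like.

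### 1.1 Our Contribution

Call $P$ a *threshold representation* of $f$ if $f(x)P(x)\ge1$ for all $x$. Our first result extends the characterization in [Fel08] to every level of performance.

**Theorem 1.1** *For a concept class $\mathcal C$ and $\alpha\in(0,1]$, the following are equivalent.*

1. *For every $\gamma\in(0,\alpha)$, performance $\alpha-\gamma$ is achievable over all distributions using $\mathrm{poly}(n,1/\gamma)$ CSQs of tolerance $1/\mathrm{poly}(n,1/\gamma)$.*
2. *For every $\gamma\in(0,\alpha)$, distribution $D$ and Boolean function $h$, there is a set of $\mathrm{poly}(n,1/\gamma)$ bounded functions over which each $f\in\mathcal C$ has a threshold representation $P$ of weight $\mathrm{poly}(n,1/\gamma)$ with $\mathbf E_D[hP]\le1/(\alpha-\gamma)$.*

Strong learning is the case $\alpha=1$. This theorem counts queries and does not bound computation. Its proof combines the reference-input and reconstruction arguments of [Fel11, Fel17] with convex duality.

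Our main result concerns polynomial-time evolution and determines how the weak and strong notions are related.

**Theorem 1.2** *Let $\eta\in(0,1)$ be any inverse polynomial in $n$. For evolutionary algorithms with polynomial advice, the following are equivalent.*

1. *$\mathcal C$ is weakly distribution-independently evolvable.*
2. *There is a strongly distribution-independently evolvable class $\mathcal C'$ such that every $f\in\mathcal C$ is the XOR of two members $F,G$ of $\mathcal C'$.*
3. *Statement 2 holds, and for every $f$ and every distribution $D$ the two members can be chosen so that $\Pr_D[F\ne f]\le\eta$.*

So the threshold condition of [Fel08] is the only obstruction to strong evolvability that can survive small changes to the concepts. The theorem also implies that evolvability is closed under neither XOR nor AND, and that evolvable classes can be exponentially hard to approximate uniformly (Corollary 4.5).

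The class $\mathcal C'$ is obtained by writing a description of $f$ into a small fraction of its values. Encoding a target in its own values is a familiar device when the distribution is fixed. Here the distribution is chosen after the encoding. It may avoid the altered points, or weight them so that their labels almost cancel. We show that the description can be read from correlations under every distribution that is not concentrated on a few points. The advice is a random string shared by the class and the algorithm, together with the basis functions for $\mathcal C$. We do not have an explicit choice of this string.

Our last result applies the idea behind Theorem 1.1, with a bound on running time, to the class named in Feldman's question.

**Theorem 1.3** *Conjunctions are CSQ learnable, and hence evolvable, over all distributions in time $2^{O(n^{1/3}\log^2(n/\epsilon))}$.*

The best earlier bound we know is $2^{\tilde O(\sqrt n)}$ queries, from uniform approximation by polynomials [NS94]. That exponent is optimal for agnostic CSQ learning [GKK20]. Our algorithm uses a partition of the domain due to Diakonikolas, Kane and Ren [DKR25]. They construct it with general statistical queries, and we show how to use it when probabilities cannot be measured.

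### 1.2 Organization

Section 2 fixes notation. Sections 3, 4 and 5 prove Theorems 1.1, 1.2 and 1.3, and can be read independently.

## 2 Models and Notation

The domain is $X=\{0,1\}^n$ with $n\ge2$. Concepts take values in $\{-1,1\}$, and we identify XOR with multiplication. We assume that $\log|\mathcal C|$ is polynomial in $n$.

A function is *bounded* if its range lies in $[-1,1]$. The *weight* of a linear combination of bounded functions is the sum of the absolute values of its coefficients. For a function $\phi$ and a signed measure $\nu$ on $X$, write
$$\langle\phi,\nu\rangle=\sum_x\phi(x)\nu(x),\qquad \|\nu\|_1=\sum_x|\nu(x)|.$$
The indicator of a set $A$ is $\mathbf 1_A$. The coefficient vector of a multilinear polynomial $p$ is $\hat p$. We set $\mathrm{sign}(0)=1$.

### 2.1 Correlational Statistical Queries

A target $f$ and a distribution $D$ define the signed measure $fD$. The *performance* of a bounded hypothesis $h$ is $\langle h,fD\rangle$. A CSQ of tolerance $\tau$ is a bounded function $\phi$, answered by any number within $\tau$ of $\langle\phi,fD\rangle$.

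An algorithm *achieves performance $\alpha$* on $\mathcal C$ if, for every $f\in\mathcal C$, every $D$ and every valid oracle, its output has performance at least $\alpha$ with probability at least $1/2$ over its finitely many coins. Strong learning requires $\alpha=1-\epsilon$ for any given $\epsilon\in(0,1)$. Weak learning requires $\alpha\ge1/\mathrm{poly}(n)$. A time bound also bounds the inverse tolerance and the time needed to evaluate queries and hypotheses.

### 2.2 Evolvability

From now on, *evolvable* means strongly and distribution-independently evolvable, with polynomial advice allowed. We use the model only through the following two results, whose proofs are unaffected by advice.

**Theorem 2.1 ([Fel08], Theorems 1.1 and 4.1)** *A class is evolvable if and only if it is strongly CSQ learnable in time $\mathrm{poly}(n,1/\epsilon)$. The simulation of a CSQ algorithm by an evolutionary algorithm has polynomial overhead.*

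**Theorem 2.2 ([Fel08], Corollary 5.5)** *A class $\mathcal C$ is weakly evolvable if and only if there are $d,W\le\mathrm{poly}(n)$ and Boolean functions $\phi_1,\dots,\phi_d$ with polynomial-size circuits such that each $f\in\mathcal C$ has a threshold representation $\sum_iw_i\phi_i$ with integer coefficients and weight at most $W$.*

## 3 Characterization

**Definition 3.1** *For $\alpha\in(0,1]$, let $\text{CSQ-dim}_\alpha(\mathcal C)$ be the least integer $d$ with the following property. For every signed measure $\nu$ there is a set $S_\nu$ of at most $d$ bounded functions over which each $f\in\mathcal C$ has a threshold representation $P$ of weight at most $d$ satisfying*
$$\langle P,\nu\rangle\le\|\nu\|_1/\alpha.$$

Every nonzero $\nu$ is a positive multiple of some $hD$, so this is the condition in Theorem 1.1. For $\alpha\le1/d$ the last inequality is automatic, and we recover the threshold condition of [Fel08].

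It matters that $S_\nu$ may depend on $\nu$. If one set served for all $\nu$, the minimax theorem would give a uniform approximation $1\le fP\le1/\alpha$.

We first turn representations into an algorithm. It reconstructs the input by multiplicative weights, as in [HR10, Fel17].

**Theorem 3.2** *If $\text{CSQ-dim}_\alpha(\mathcal C)\le d$, then for every $\gamma\in(0,\alpha)$ a deterministic algorithm achieves performance $\alpha-\gamma$ using $O(nd^3/\gamma^2)$ CSQs of tolerance $\tau=\gamma/(6d)$.*

**Proof:** The algorithm keeps a distribution $\lambda$ on $X\times\{-1,1\}$, initially uniform. Let $\nu(x)=\lambda(x,1)-\lambda(x,-1)$ and $h=\mathrm{sign}(\nu)$. Query every $\phi\in S_\nu\cup\{h\}$. If each answer is within $2\tau$ of $\langle\phi,\nu\rangle$, output $h$.

Otherwise, after possibly negating a query, we have a bounded $\phi$ with $\langle\phi,fD-\nu\rangle>\tau$. Multiply $\lambda(x,y)$ by $e^{\tau y\phi(x)}$, normalize, and repeat. By Hoeffding's lemma, the logarithm of the normalizing factor is at most $\tau\langle\phi,\nu\rangle+\tau^2/2$. Hence the relative entropy of the distribution of $(x,f(x))$ with respect to $\lambda$ drops by at least $\tau^2/2$. It starts below $n+1$, so there are at most $2(n+1)/\tau^2$ updates.

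At termination, $|\langle\phi,fD-\nu\rangle|\le3\tau$ for all $\phi\in S_\nu\cup\{h\}$. The representation $P$ of $f$ over $S_\nu$ gives
$$1\le\langle P,fD\rangle\le\|\nu\|_1/\alpha+3d\tau.$$
Therefore $\langle h,fD\rangle\ge\|\nu\|_1-3\tau\ge\alpha-3(d+1)\tau\ge\alpha-\gamma$. □

**Theorem 3.3** *Suppose a randomized algorithm achieves performance $\alpha$ on $\mathcal C$ using $k\ge1$ CSQs of tolerance $\tau$. Let $\gamma\in(0,\alpha)$ and $\delta=\min(\tau,\gamma)$. Then*
$$\text{CSQ-dim}_{\alpha-\gamma}(\mathcal C)=O\big(k(n+\log|\mathcal C|)/\delta^3\big).$$

**Proof:** Put $\alpha'=\alpha-\gamma$. It suffices to treat $\|\nu\|_1=1$.

Fix coins $r$. For each multiple $s$ of $\delta/4$ in $[0,\alpha']$, run the algorithm with each query $\phi$ answered by $s\langle\phi,\nu\rangle$, stopping it if it exceeds $k$ queries. Let $V_r$ consist of the zero function and all queries and hypotheses of these runs. Then $|V_r|=O(k/\delta)$. Define the seminorm
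$$N(\xi)=\mathbf E_r\max_{\phi\in V_r}|\langle\phi,\xi\rangle|\le\|\xi\|_1.$$

Fix $f$, $D$ and one of these values $s$. Consider the valid oracle that answers $s\langle\phi,\nu\rangle$ whenever this is within $\tau$ of the truth, and answers exactly otherwise. If it ever takes the second option, the first query on which it does so lies in $V_r$ and satisfies $|\langle\phi,fD-s\nu\rangle|>\tau$. If it never does and the algorithm succeeds, the hypothesis $h$ lies in $V_r$ and satisfies $\langle h,fD-s\nu\rangle\ge\gamma$. Thus $N(fD-s\nu)\ge\delta/2$. By the triangle inequality,
$$N(fD-s\nu)\ge\delta/4\qquad\text{for all }D\text{ and all }s\in[0,\alpha'].$$

For fixed $f$, these signed measures form a compact convex set. Also, $N(\xi)$ is the maximum of $\langle p,\xi\rangle$ over the compact convex set of functions $p=\mathbf E_r[p_r]$ with $p_r\in\mathrm{conv}(\pm V_r)$. By the minimax theorem, one such $p$ satisfies $\langle p,fD-s\nu\rangle\ge\delta/4$ for all $D$ and $s$. Taking point masses and $s\in\{0,\alpha'\}$ gives
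$$f(x)p(x)\ge\alpha'\max(0,\langle p,\nu\rangle)+\delta/4\qquad\text{for all }x.$$

Sample $m=O((n+\log|\mathcal C|)/\delta^2)$ coin strings $r_1,\dots,r_m$. By Hoeffding's inequality, for some outcome the average $\tilde p=\frac1m\sum_ip_{r_i}$ is within $\delta/16$ of $p$ at every $x$, simultaneously for every $f$. Then $f\tilde p\ge b$, where
$$b=\alpha'\max(0,\langle\tilde p,\nu\rangle)+\delta/8.$$
The function $P=\tilde p/b$ is a threshold representation of weight at most $8/\delta$ over $S_\nu=\bigcup_iV_{r_i}$, and $\langle P,\nu\rangle\le1/\alpha'$. □

Theorem 1.1 follows by applying these two theorems at performance $\alpha-\gamma/2$ with loss $\gamma/2$.

## 4 Strongly Evolvable Classes from Weakly Evolvable Ones

In Theorem 1.2, statement 3 implies statement 2. Statement 2 implies statement 1 by Theorem 2.2, since the product of threshold representations of $F$ and $G$ is a threshold representation of $FG$. This section proves that statement 1 implies statement 3.

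### 4.1 The Construction

Let $\phi_1,\dots,\phi_d$ and $W$ be given by Theorem 2.2. We may assume that $\phi_1\equiv1$. Fix one weight vector for each $f\in\mathcal C$, and encode it in $\ell=d\lceil\log_2(2W+1)\rceil$ bits. Put $R=\lceil7n^{3/2}\rceil$. Let $q$ be the least power of two with
$$q\ge\max\big(2^{14}d^2R^2\ell,\ 4n\ell/\eta\big),$$
and put $K=q^7$ and $\Gamma=\mathbb F_q^2$. All these quantities have size polynomial in $n$.

For a polynomial $a$ over $\mathbb F_q$, let $\Gamma_a=\{(u,a(u)):u\in\mathbb F_q\}$ be its graph. A *key* of $f$ is a polynomial of degree at most $\ell$ whose coefficients of degrees $1,\dots,\ell$ are the bits encoding the weight vector of $f$. The constant term is free. So $f$ has $q$ keys, and their graphs partition $\Gamma$.

We attach to each $x\in X$ a sign vector $e(x)\in\{-1,1\}^\Gamma$ and a set $T(x)\subseteq\Gamma$. For each $x$, the vector is uniform and the set consists of $4n\ell$ independent uniform draws. The choices are $K$-wise independent across $x$. Standard hash families provide such maps with polynomial seed length and evaluation time.

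A *cubic* is a multilinear polynomial of degree at most three in the variables $e_j$, $j\in\Gamma$. We regard it as a function on $X$ through $e(x)$, and write $e_J=\prod_{j\in J}e_j$. A cubic has at most $q^6$ coefficients, so $\|\hat p\|_1\le q^3\|\hat p\|_2$.

**Lemma 4.1** *With probability at least $1-2^{-n}$, both of the following hold.*

*(a) For every cubic $p$ with $\|\hat p\|_2\le1$, fewer than $K$ points satisfy $|p(x)|>R$.*

*(b) For every $Z\subseteq\Gamma$ with $|Z|\ge q^2/(2\ell)$, fewer than $K$ points satisfy $T(x)\cap Z=\emptyset$.*

**Proof:** Bonami's inequality [Bon70] bounds the $L_{2n}$ norm of a cubic in uniform signs by $(2n-1)^{3/2}\|\hat p\|_2$. Since $R-1\ge2(2n)^{3/2}$, Markov's inequality gives $\Pr[|p(x)|>R-1]\le2^{-2n}$ for fixed $p$ and $x$. The probability that this happens at $K$ distinct points is at most $2^{nK}2^{-2nK}=2^{-nK}$.

The unit ball of coefficient vectors has a $q^{-3}$-net of size at most $(3q^3)^{q^6}\le2^{K/2}$. Moving to the nearest net point changes each value of $p$ by at most one. So (a) fails with probability at most $2^{K/2-nK}$.

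For fixed $Z$ and $x$, the probability that $T(x)$ misses $Z$ is at most $(1-1/(2\ell))^{4n\ell}\le2^{-2n}$. There are at most $2^{q^2}\le2^{K/2}$ sets $Z$, so the same bound applies to (b). □

Fix maps $e$ and $T$ with these properties. For a key $a$, define
$$t_a(x)=\sum_{j\in\Gamma_a}e_j(x),\qquad s_a(x)=|\Gamma_a\cap T(x)|,$$
$$G_a(x)=\begin{cases}-1&\text{if }s_a(x)\ge1\text{ and }t_a(x)<0,\\ 1&\text{otherwise.}\end{cases}$$
Let $\mathcal C'$ consist of $fG_a$ and $G_a$, for all $f\in\mathcal C$ and all keys $a$ of $f$.

Clearly $f=(fG_a)\cdot G_a$. For each $x$, the set $T(x)$ meets at most $4n\ell\le\eta q$ of the $q$ graphs belonging to $f$. By averaging, for every $D$ some key of $f$ has $\Pr_D[fG_a\ne f]\le\eta$. It remains to prove that $\mathcal C'$ is evolvable.

### 4.2 Recovering the Key

We use weighted list decoding of Reed–Solomon codes.

**Theorem 4.2 ([GS99])** *Given nonnegative integers $m_j$ for $j\in\Gamma$, one can list, in time polynomial in $q$ and $\sum_jm_j$, all polynomials $a$ of degree at most $\ell$ such that*
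$$\sum_{j\in\Gamma_a}m_j>\sqrt\ell\,\|m\|_2.$$

The next lemma is the main step. The correlations that point to the key may be much smaller than irrelevant ones, so they cannot be decoded directly. Instead, whenever the cubic correlations are large compared with those of our current hypotheses, we turn them into a better hypothesis. Once this is no longer possible, a pointwise inequality forces a noticeable part of them to point to the key. Since the weight vector is unknown, we measure progress by a determinant, as in the construction of barycentric spanners [AK08].

**Lemma 4.3** *Let $0<\kappa\le1$, $\sigma=\kappa/(100dRW)$ and $\theta=\sigma/(2Kq^3)$. Let $\mu$ be a signed measure with $\|\mu\|_1\le1$ and $|\mu(x)|\le\theta$ for all $x$. Given CSQ access to $\mu$, one can produce in time $\mathrm{poly}(n,1/\kappa)$ a list containing every key $a$ for which some $B=\sum_iw_i\phi_i$ of weight at most $W$ satisfies*

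*(i) $B(x)t_a(x)\mu(x)\ge0$ for all $x$, and*

*(ii) $|\langle e_JB,\mu\rangle|\ge\kappa$ for some $J$ with $|J|\le1$.*

**Proof:** For a function $h$, let $v(h)=(\langle h\phi_i,\mu\rangle)_{i\le d}$. We maintain bounded functions $h_1,\dots,h_d$ and a basis $v_1,\dots,v_d$ of $\mathbb R^d$ with
$$\|v_k-v(h_k)\|_\infty\le\sigma. \tag{1}$$
Initially $h_k=0$ and $v_k$ is $\sigma$ times the $k$th standard basis vector.

*The iteration.* For each $h\in\{1,h_1,\dots,h_d\}$ and each $J\subseteq\Gamma$ with $|J|\le3$, obtain an estimate $y^h_J$ of $v(he_J)$ with coordinatewise error at most $\sigma/(2q^3)$. Expand it as $y^h_J=\sum_k\Lambda^h_k(J)v_k$. For every cubic $p$,
$$\Big\|v(hp)-\sum_k(\Lambda^h_k\cdot\hat p)\,v_k\Big\|_\infty\le\frac\sigma2\|\hat p\|_2. \tag{2}$$

Suppose some $\Lambda^h_k$ has Euclidean norm above $3R$. Normalize it and round its entries toward zero to multiples of $1/(3q^3)$. Rounding moves the vector by at most $1/3$, so we obtain a cubic $p$ with $\|\hat p\|_2\le1$ and $\Lambda^h_k\cdot\hat p\ge2R$. Make the replacements
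$$h_k\leftarrow h\cdot\mathrm{clip}(p/R),\qquad v_k\leftarrow\frac1R\sum_J\hat p(J)\,y^h_J,$$
where $\mathrm{clip}$ truncates to $[-1,1]$, and repeat.

By Lemma 4.1(a), clipping changes fewer than $K$ values, each by at most $q^3$. It therefore changes each coordinate of $v(hp/R)$ by at most $Kq^3\theta=\sigma/2$. Together with (2), this preserves (1).

The coefficient of the old $v_k$ in the new one is at least two, so $|\det(v_1,\dots,v_d)|$ at least doubles. It starts at $\sigma^d$ and never exceeds $(2\sqrt d)^d$. Hence there are $O(d\log(2d/\sigma))$ replacements. Each adds one factor to a hypothesis, and each new vector is computed from fresh answers of polynomial precision. The iteration thus takes polynomial time.

*The output.* When the iteration stops, every $\Lambda=\Lambda^h_k$ has norm at most $3R$. For each of them, put
$$\omega_j=\Big(\sum_{J\ni j}\Lambda(J)^2\Big)^{1/2},\qquad m_j=\lceil q\,\omega_j\rceil,$$
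and apply Theorem 4.2. Output the union of the lists. Since $\|\omega\|_2\le\sqrt3\cdot3R$, we have $\|m\|_2\le q\|\omega\|_2+q\le7qR$.

*Correctness.* Let $a$ and $B$ satisfy (i) and (ii), and put $\beta=\max_k|w\cdot v_k|$. Taking the inner product with $w$ in (2) gives
$$|\langle hpB,\mu\rangle|\le\beta\sum_k|\Lambda^h_k\cdot\hat p|+\frac{W\sigma}2\|\hat p\|_2. \tag{3}$$
With $h=1$ and $p=e_J$, condition (ii) yields $\kappa\le3dR\beta+W\sigma/2$. Thus $\beta\ge25W\sigma$. By (1), some $g\in\{\pm h_1,\dots,\pm h_d\}$ satisfies
$$\langle gB,\mu\rangle\ge\beta-W\sigma\ge0.96\beta.$$

Let $z=t_a/\sqrt q$. Because $|g|\le1$, the function $1-2gz+z^2$ is nonnegative. Condition (i) therefore gives
$$\langle Bz(1-2gz+z^2),\mu\rangle\ge0.$$
With $Q_1=z+z^3$ and $Q_2=z^2-1$, this reads
$$\langle Q_1B,\mu\rangle-2\langle gQ_2B,\mu\rangle\ge2\langle gB,\mu\rangle\ge1.92\beta.$$
So $|\langle hQB,\mu\rangle|\ge0.64\beta$ for some $Q\in\{Q_1,Q_2\}$ and some $h\in\{1,h_1,\dots,h_d\}$.

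After reduction by $e_j^2=1$, the polynomial $Q$ is a symmetric cubic in the $q$ variables indexed by $\Gamma_a$, with no constant term. For uniform signs, $\mathbf Ez^2=1$, $\mathbf Ez^4\le3$ and $\mathbf Ez^6\le15$. Hence $\|\hat Q\|_2\le5$, and the last term of (3) is at most $0.1\beta$. It follows that some $\Lambda=\Lambda^h_k$ has $|\Lambda\cdot\hat Q|\ge1/(2d)$.

By symmetry, $\sum_{J\ni j}\hat Q(J)^2\le75/q$ for each $j\in\Gamma_a$. The Cauchy–Schwarz inequality gives
$$\frac1{2d}\le\sum_{j\in\Gamma_a}\sum_{J\ni j}|\Lambda(J)\hat Q(J)|\le\frac9{\sqrt q}\sum_{j\in\Gamma_a}\omega_j.$$
Since $\sqrt q\ge128dR\sqrt\ell$, we conclude that
$$\sum_{j\in\Gamma_a}m_j\ge\frac{q\sqrt q}{18d}>7qR\sqrt\ell\ge\sqrt\ell\,\|m\|_2.$$
Therefore $a$ is in the list. □

### 4.3 The Learning Algorithm

Lemma 4.3 requires every point to be light. Heavy points can be found by a standard hashing method (cf. [CM05]).

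**Lemma 4.4** *For any target $F$ and distribution $D$, a CSQ algorithm can find in time $\mathrm{poly}(n,1/\theta)$ a set $H$ containing every $x$ with $D(x)>\theta$, together with the values of $F$ on $H$.*

**Proof:** Take a prime $m$ between $4n/\theta$ and $8n/\theta$. View each $x$ as the coefficient vector of a polynomial $\pi_x$ over $\mathbb F_m$. For every $u,v\in\mathbb F_m$, let $A_{u,v}=\{x:\pi_x(u)=v\}$, and query the $n$ functions $x_i\mathbf 1_{A_{u,v}}$ with tolerance $\theta/4$. Form the candidate point whose $i$th bit is one exactly when the $i$th answer exceeds $\theta/2$ in absolute value.

Distinct polynomials agree at fewer than $n$ arguments. So for each heavy $x$ there is a $u$ for which the other points of $A_{u,\pi_x(u)}$ have total probability at most $\theta/4$. The candidate from this set is $x$.

Finally, query the indicator of each candidate with tolerance $\theta/4$. Keep the candidate if the answer exceeds $\theta/2$ in absolute value. The sign of the answer is then its label. □

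**Proof of Theorem 1.2:** By Theorem 2.1 it suffices to learn $\mathcal C'$ from CSQs. Write the target as $F=fG_a$, where $f$ has a threshold representation $B$ of weight at most $W$. Targets of the form $G_a$ are covered by $f=B=1$.

Since $q$ is even, $t_a$ is even, and so $G_a(1+s_at_a)\ge1$. Thus $B(1+s_at_a)$ is a threshold representation of $F$. It has weight at most $W'=W(1+q^2)$ over the set $\Phi$ consisting of the functions $\phi_i$ and $\phi_i\,e_{j'}\,\mathbf 1[j\in T(x)]$. Consequently, for every $A\subseteq X$,
$$D(A)\le W'\max_{\varphi\in\Phi}|\langle\varphi\mathbf 1_A,FD\rangle|. \tag{4}$$

Put $\rho=\epsilon/(24q^2W')$ and $\kappa=\rho/(q+1)$, and take $\theta$ from Lemma 4.3. Note that $K\theta\le\epsilon/8$. The algorithm is as follows.

1. Find $H$ using Lemma 4.4. For $j\in\Gamma$, let $X_j=\{x\notin H:j\in T(x)\}$.
2. For each $j$, apply Lemma 4.3 to the signed measure $\mathbf 1_{X_j}FD$.
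3. Query $\varphi\mathbf 1_{X_j}$ with tolerance $\rho$ for all $\varphi\in\Phi$ and $j\in\Gamma$. Let $Z$ be the set of $j$ whose answers are all at most $2\rho$ in absolute value. Apply Theorem 4.2 to the indicator vector of $Z$.
4. For each listed polynomial $a'$ that encodes a weight vector $w'$, form the candidates $G_{a'}$ and $\mathrm{sign}(\sum_iw'_i\phi_i)G_{a'}$. Add the candidate that equals $F$ on $H$ and one elsewhere. Query each candidate with tolerance $\epsilon/4$ and output the best.

This takes time $\mathrm{poly}(n,1/\epsilon)$. It suffices to show that some candidate has performance at least $1-\epsilon/2$. If $D(X\setminus H)\le\epsilon/4$, the last candidate does. Otherwise we show that $a$ is listed, so that $F$ itself is a candidate.

Suppose first that $D(X_j)\ge\rho$ for some $j\in\Gamma_a$. On $X_j$ we have $s_a\ge1$, so $G_a=\mathrm{sign}(t_a)$ there. Hence $\mu=\mathbf 1_{X_j}FD$ satisfies condition (i) of Lemma 4.3. Also $\langle B(1+t_a),\mu\rangle\ge D(X_j)\ge\rho$. As $1+t_a$ is a sum of $q+1$ monomials, condition (ii) holds too. Step 2 lists $a$.

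Suppose instead that $D(X_j)<\rho$ for all $j\in\Gamma_a$. Then $\Gamma_a\subseteq Z$. By (4), each $j\in Z$ has $D(X_j)\le3\rho W'$. If $|Z|\ge q^2/(2\ell)$, Lemma 4.1(b) would give
$$D(X\setminus H)\le3q^2\rho W'+K\theta\le\epsilon/4,$$
contrary to assumption. Thus $\sqrt{\ell|Z|}<q=|\Gamma_a\cap Z|$, and Step 3 lists $a$. □

**Corollary 4.5** *Evolvability is preserved by neither the pairwise XOR nor the pairwise AND of two classes. Moreover, there is an evolvable class such that any linear space containing a uniform $1/10$-approximation of each member has dimension $2^{\Omega(\sqrt n)}$.*

**Proof:** Apply Theorem 1.2 to conjunctions. They are weakly evolvable, but strong learning requires superpolynomial query complexity or inverse tolerance [Fel11]. This proves the claim for XOR. Negation preserves evolvability, so closure under AND would imply closure under XOR.

An approximating space of dimension $m$ for $\mathcal C'$ yields, by taking products, a space of dimension at most $m^2$ that approximates every conjunction within $1/3$. Such a space has dimension $2^{\Omega(\sqrt n)}$ [KS10]. □

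## 5 Evolving Conjunctions

The algorithm of Theorem 3.2 is slow because it stores a reference measure on all of $X$. For conjunctions we replace that measure by $hfD$, where $h$ is the current hypothesis. Either this signed measure is almost nonnegative on the squares that the analysis uses, or we can improve $h$. Checking positivity only on squares is the idea behind moment relaxations [Las01].

**Proof of Theorem 1.3:** Let $\mu=fD$. For each of the $2n$ literals, let $\lambda$ be the $\{0,1\}$-valued function indicating that the literal is false. There is a set $I$ of these functions such that $f=1$ exactly when $t=\sum_{\lambda\in I}\lambda$ is zero. Put
$$k=\lceil n^{1/3}\rceil,\qquad r=4n/k,\qquad m=\lceil k\ln(8n/\epsilon)\rceil.$$

Shift a Chebyshev polynomial to $[1,r]$, square it, and normalize its value at zero. This gives a polynomial $p$ of even degree $\Delta=O(\sqrt r\log(2/\epsilon))$ with $p(0)=1$, with $0\le p\le1$ on $[0,r]$, and with $p\le\epsilon/6$ on $[1,r]$. Then $\pi=(2+\epsilon/2)p-(1+\epsilon/2)$ satisfies
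$$\pi(0)=1,\qquad\pi\le-1\text{ on }[1,r],\qquad|\pi|\le1+\epsilon/2\text{ on }[0,r].$$
Let $N\le(n+1)^\Delta$ be the number of multilinear monomials in $x$ of degree at most $\Delta$. Let $\tau=\epsilon/(m\,n^{C\Delta})$ for a large absolute constant $C$.

*Stability.* Call a bounded $h$ *stable on $A\subseteq X$* if, for $y=\pm1$ and every multilinear $g$ of degree at most $\Delta$,
$$\langle(h-y)\mathbf 1_Ag^2,\mu\rangle\ge-\tau\|\hat g\|_2^2. \tag{5}$$
For each $y$, the left side is a quadratic form in $\hat g$. Estimate its entries within $\tau/(8N)$ and approximate its least eigenvalue. This either certifies (5) or finds a $g$ with $\|\hat g\|_2\le1$ for which the left side is at most $-\tau/2$.

In the second case $\phi=\mathbf 1_Ag^2/N$ takes values in $[0,1]$. The hypothesis $(1-\phi)h+\phi y$ is then bounded, and its performance exceeds that of $h$ by at least $\tau/(2N)$.

*The algorithm.* Start with $h=0$, and write $M(A)=\langle h\mathbf 1_A,\mu\rangle$. Build a tree of subsets of $X$, with root $X$ and depth $m$, as follows. At a node $Y$, estimate $M(Y)$ and every $M(Y\cap\{\lambda=1\})$ within $\tau$. Let $U$ be the set of $\lambda$ whose estimate is at least $1/k$ times that of $M(Y)$. Define the slices
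$$A_s=Y\cap\Big\{\sum_{\lambda\notin U}\lambda=s\Big\},\qquad0\le s\le n.$$
The children of $Y$ are $Y\cap\{\lambda=0\}$ for each $\lambda\in U$, and a last child $\bigcup_{s>r}A_s$.

Test stability on every node $Y$, on the sets $Y\cap\{\lambda=1\}$, and on the slices. If a test gives an improvement, update $h$ and rebuild the tree. Otherwise output $h$.

There are at most $2N/\tau$ improvements, and the tree has $O((2n+1)^m)$ nodes. The description of $h$ grows additively with each improvement. This gives the claimed running time.

*The leaves are light.* At termination, averaging (5) over $y$ with $g=1$ gives $M(A)\ge-\tau$ on every tested set. A child $Y'=Y\cap\{\lambda=0\}$ satisfies $M(Y')\le(1-1/k)M(Y)+2\tau$ by the definition of $U$. The last child satisfies
$$rM(Y')\le\sum_ssM(A_s)+O(n^2\tau)=\sum_{\lambda\notin U}M(Y\cap\{\lambda=1\})+O(n^2\tau)\le\frac{2n}kM(Y)+O(n^2\tau).$$
Since $k\ge2$, in both cases $M(Y')\le(1-1/k)M(Y)+O(n^2\tau)$. As $M(X)\le1$, every leaf $L$ has
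$$M(L)\le\epsilon/(8n)+O(kn^2\tau).$$

*A threshold representation.* Follow one path down the tree. If $I$ meets $U$, take the child of some $\lambda\in I\cap U$, and set $P=-1$ on the removed set. Otherwise take the last child. On the removed slices $t\le r$, and there we set $P=\pi(t)$. On the final leaf $L$, set $P=1-2t$.

This partitions $X$ into at most $m(n+1)+1$ tested sets, and $fP\ge1$ everywhere. Let $c_L=2n$, and let $c_A=1+\epsilon/2$ for the other parts $A$.

We claim that on each part $A$, both $c_A+P$ and $c_A-P$ equal sums of squares $\sum_ig_i^2$ with $\deg g_i\le\Delta$ and $\sum_i\|\hat g_i\|_2^2\le n^{O(\Delta)}$. This is immediate where $P$ is constant. On $L$ it follows from $t=\sum_{\lambda\in I}\lambda^2$ and $n-t=\sum_{\lambda\notin I}\lambda^2$.

For a slice $A_s$ we use the Markov–Lukács theorem [Sze75]: a polynomial of even degree $\Delta$ that is nonnegative on $[0,r]$ equals $u_1(t)^2+t(r-t)u_2(t)^2$, with $\deg u_1\le\Delta/2$ and $\deg u_2\le\Delta/2-1$. Apply it to $c_A\pm\pi$. Both $u_1$ and $u_2$ are bounded by an absolute constant on $[1/2,1]$, so their coefficients are $2^{O(\Delta)}$. The function $t$ is a sum of squares, and on $A_s$ so is
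$$r-t=(r-s)+\sum_{\lambda\notin U\cup I}\lambda^2.$$
Substituting these expressions proves the claim.

*Performance.* We have the identity
$$2(c_Ah-P)=(h-1)(c_A+P)+(h+1)(c_A-P).$$
With (5) and the claim, it gives $\langle P\mathbf 1_A,\mu\rangle\le c_AM(A)+\tau n^{O(\Delta)}$. Summing over the parts, for large enough $C$,
$$1\le\langle P,\mu\rangle\le(1+\epsilon/2)M(X)+\epsilon/4+\tau m\,n^{O(\Delta)}\le(1+\epsilon/2)M(X)+\epsilon/2.$$
Hence $M(X)\ge1-\epsilon$, and $M(X)$ is the performance of $h$. Theorem 2.1 supplies the evolutionary algorithm. □

## 6 Conclusions

Threshold representations determine the query complexity of distribution-independent evolution at every accuracy. For polynomial time with advice, strongly evolvable classes approximate every weakly evolvable class, and a single XOR recovers it exactly.

Three questions remain open. The classes of Section 4 depend on a random string. Their masks resemble the majority-based two-source extractors of [CZ19], and we do not know an explicit construction that supports efficient decoding. We also do not have a version of Theorem 1.1 that characterizes running time. Finally, at inverse-polynomial error, the complexity of evolving conjunctions lies between $n^{\Omega(\log n)}$ [Fel11] and the bound $2^{\tilde O(n^{1/3})}$ proved here.
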